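# Reinforcement Learning and Sorting in Potential Games without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erev–Roth reinforcement learners are known to sort into permanent entrants and permanent outsiders in a linear market entry game whose capacity is not an integer. This paper drops both the genericity assumption and the special structure of that game. In every finite weighted potential game with positive payoffs, choice probabilities converge almost surely to a single Nash equilibrium. The distribution of the limit has the same null sets as Lebesgue measure on the quasi-strict equilibria on whose support the potential is constant. For games with pairwise interactions, including linear market entry games, this second result needs only classical tools. For other potential games it uses the non-oscillation theorem for analytic gradient flows, quoted from a December 2026 preprint. One consequence is that, in the linear market entry game with integer capacity, complete sorting has probability zero: exactly one player randomizes forever.

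*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Market Entry Games, Potential Games, Reinforcement Learning, Stochastic Approximation.

## 1 Introduction

In a market entry game, several agents decide simultaneously whether to take up an activity that becomes less rewarding as more of them choose it. There are many equilibria, pure and mixed, and it is natural to ask which of them repeated play will select. Duffy and Hopkins (2001, Proposition 1) answer this question for the basic reinforcement model of Erev and Roth (1998). If payoffs are linear and the capacity of the market is not an integer, play converges with probability one to a pure equilibrium. They call this outcome sorting.

Their answer leaves two questions. First, what happens at integer capacity, where there is a continuum of equilibria and none is strict? Second, their argument rests on a potential function. What does reinforcement learning do in an arbitrary potential game, where payoffs may tie and equilibria may be degenerate?

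This paper answers both questions for games with positive payoffs. We first show that learning converges to a single Nash equilibrium in every finite weighted potential game. We then determine exactly which sets of equilibria are reached with positive probability. In the limit each player uses all of her best replies, and the potential is the same at every action profile in use. Among such equilibria, a set is reached with positive probability if and only if it has positive Lebesgue measure in some face of the strategy space. When the potential is not a sum of pairwise terms, one step in the proof of this second result quotes a recent preprint on gradient flows. That step is isolated in the Appendix.

It follows that a pure equilibrium which is not strict is almost never the limit, even when it maximizes the potential. At integer capacity, therefore, the sorting prediction fails with probability one.

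The closest earlier results are as follows. The 2001 proof of Duffy and Hopkins uses a slightly perturbed updating rule. Hopkins and Posch (2005) supply the missing treatment of boundary points, showing that the unperturbed rule avoids linearly unstable rest points. Whitehead (2008) obtains sorting in the El Farol game. Laslier, Topol and Walliser (2001) show that strict equilibria are reached with positive probability, and Beggs (2005) studies dominated actions, constant-sum games and speeds of learning. For exponential weights, Kleinberg, Piliouras and Tardos (2009) and Héliou, Cohen and Mertikopoulos (2017) prove convergence results in congestion games and generic potential games. Bou Dagher, Perepelitsa and Zatorska (2026) prove sorting in a mean-field approximation to market entry, where a single player has no weight.

These results do not decide the cases studied here. At a degenerate equilibrium the linearization may have no positive eigenvalue, so linear instability cannot exclude it. We use a volume argument instead.

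## 2 The Game

### 2.1 Market Entry and Potential Games

There are $N$ players. In the market entry game, staying out pays $v$, and entering pays $\pi^e(m)$ when there are $m$ entrants in all, where $\pi^e$ is strictly decreasing. The linear game has

$$\pi^e(m)=v+r(c-m),\qquad r>0,\quad 1\le c<N. \tag{1}$$

More generally, let player $i$ have a finite action set $A_i$ and payoff $\pi_i(\alpha)$ at the profile $\alpha$. The action sets are taken to be disjoint, so that an action $a$ identifies its owner $i$. **All payoffs are assumed to be strictly positive**, as they are by Duffy and Hopkins. For (1) this means $v+r(c-N)>0$.

Functions of profiles are extended to mixed profiles $x$ by taking expectations. We write $\pi_i(a,x)$ for the payoff when $i$ plays $a$ and the others follow $x$. The game is a *weighted potential game* (Monderer and Shapley, 1996) if there are a function $\Phi$ and weights $w_i>0$ with

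$$\pi_i(a,x)-\pi_i(b,x)=w_i\big(\Phi(a,x)-\Phi(b,x)\big)\qquad (a,b\in A_i). \tag{2}$$

It has *pairwise interactions* if $\Phi$ is a sum of terms that each depend on at most two players.

The market entry game has potential $\sum_{k\le m}(\pi^e(k)-v)$. In the linear game this is quadratic in $m$, so interactions are pairwise. The same is true of all two-player potential games and all affine congestion games, including linear entry games with several markets.

### 2.2 Plateau Equilibria

A *block* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subset A_i$. For an action, $a\in B$ means $a\in B_i$. Let $X_B$ be the face of mixed profiles supported in $B$. Interiors of faces are always relative. For a Nash equilibrium $x$, let $S(x)$ be its support and $B(x)\supset S(x)$ its block of best replies.

Call $x$ a *plateau equilibrium* if it is quasi-strict, that is $S(x)=B(x)$, and $\Phi$ is constant on $S(x)$. The pure plateau equilibria are the strict equilibria.

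The plateau equilibria with support $B$ form an open, possibly empty, subset of $X_B$. Let $\Lambda$ be the sum over $B$ of the Lebesgue measures on these sets, with unit mass at each strict equilibrium.

In the market entry game these equilibria are easily listed. If two players randomize and $m$ others surely enter, constancy of $\Phi$ requires $\pi^e(m+1)=\pi^e(m+2)=v$, which is impossible. If one player randomizes, it requires $\pi^e(m+1)=v$. So when $\pi^e$ never equals $v$, the plateau equilibria are the pure equilibria, all of which are strict.

Suppose instead that $\pi^e(c)=v$ for an integer $1\le c\le N$. A pure equilibrium has $c$ or $c-1$ entrants, and in either case some player is indifferent. Now let $c-1$ players enter, $N-c$ stay out, and one enter with probability $y\in(0,1)$. A sure entrant earns $yv+(1-y)\pi^e(c-1)>v$. An outsider who entered would earn $(1-y)v+y\pi^e(c+1)<v$. These profiles are therefore exactly the plateau equilibria.

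## 3 Reinforcement Learning

The game is played in rounds $n=1,2,\dots$. Each action has a propensity $q_{a,n}$, and the initial propensities are arbitrary positive numbers. Players choose independently, producing a profile $\alpha_n$, and reinforce the chosen action by the payoff received:

$$x_{a,n}=\frac{q_{a,n}}{Q_{i,n}},\qquad Q_{i,n}=\sum_{b\in A_i}q_{b,n},\qquad q_{a,n+1}=q_{a,n}+\pi_i(\alpha_n)\mathbf 1\{\alpha_{i,n}=a\}. \tag{3}$$

This is the basic Erev–Roth model, with no perturbation.

Let $s_{i,n}=Q_{i,n}/n$. On the time scale $t=\log n$, the expected motion of $(x_n,s_n)$ is

$$\dot x_a=\frac{w_i}{s_i}\,x_a\,g_a(x),\qquad \dot s_i=\pi_i(x)-s_i,\qquad g_a(x)=\Phi(a,x)-\Phi(x). \tag{4}$$

These are replicator dynamics in which each player's speed depends on her past earnings.

## 4 Learning Dynamics

In this section the game is any finite weighted potential game with positive payoffs, and all players use (3). Proofs are in the Appendix.

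The potential rises along (4), but this alone does not stop play from drifting along a continuum of equilibria. In the variables $\sqrt{x_a}$, however, the motion is gradient ascent of a polynomial at variable speeds. The random errors are small enough for it to converge.

**Proposition 1** *With probability one, $x_n$ converges to a Nash equilibrium $x^*$.*

The main result describes the limit.

**Proposition 2** *For every Borel set $E$ of mixed profiles, $\Pr\{x^*\in E\}>0$ if and only if $\Lambda(E)>0$. In particular, $x^*$ is almost surely a plateau equilibrium.*

For games without pairwise interactions, the proof uses the non-oscillation theorem stated as (NO) in the Appendix. The same applies to the consequences of Proposition 2 below. Proposition 1 never uses it.

The intuition has two parts. The accumulated randomness of play makes the process follow an orbit of the expected motion drawn from a distribution with a density. Next, in logarithmic coordinates, the expected motion preserves volume up to a bounded factor. Orbits that approach a limit at which all the relevant actions pay equally move slowly in these coordinates. Unless they are at rest, there is too little room for a set of them of positive volume.

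Proposition 2 gives an exact criterion for sorting. The limit is pure with probability one if and only if every plateau equilibrium is pure. It is pure with positive probability if and only if the game has a strict equilibrium. For example, suppose that no player is ever indifferent between two actions against a pure profile of the others. Then play converges almost surely to a strict equilibrium, however degenerate the mixed equilibria may be.

We also obtain the exact order at which abandoned actions disappear.

**Proposition 3** *With probability one, for every player $i$ and action $a\in A_i$, the sequence*

$$n^{\,1-\pi_i(a,x^*)/\pi_i(x^*)}\,x_{a,n}$$

*has a finite positive limit. The exponent is strictly positive whenever $x_a^*=0$.*

## 5 Equilibrium Predictions for Market Entry

**Proposition 4** *Let all players use (3) in a market entry game with positive payoffs and strictly decreasing $\pi^e$.*

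*(a) If $\pi^e(m)\ne v$ for $m=1,\dots,N$, the limit is almost surely a pure equilibrium, and each pure equilibrium has positive probability.*

*(b) If $\pi^e(c)=v$ for an integer $1\le c\le N$, the limit is almost surely not pure. In the limit $c-1$ players enter, $N-c$ stay out, and one enters with a random probability $y\in(0,1)$. Each assignment of these roles has positive probability. Given the assignment, $y$ has a density that is positive almost everywhere on $(0,1)$.*

For the linear game (1), the result does not depend on (NO). Part (a) then recovers the theorem of Duffy and Hopkins, and part (b) settles the case they leave open.

To see why one player fails to settle, suppose that $c$ players nearly always enter. Each of them gains from entering only when another stays out. Once all but one have become reliable, the pressure on the last disappears.

Proposition 3 also quantifies the slowness of sorting. In the experiment of Duffy and Hopkins, $v=8$, $r=2$ and $c=2.1$. An eventual entrant stays out in round $n$ with probability of order $n^{-1/41}$, and an eventual outsider enters with probability of order $n^{-9/40}$. At integer capacity the corresponding exponents are $r(1-y)/(v+r(1-y))$ and $ry/v$. They are random, and each can be arbitrarily close to zero.

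## 6 Conclusions

In finite weighted potential games with positive payoffs, Erev–Roth learning always converges, and its possible limits can be read from the payoff table. Sorting is the special case in which every plateau equilibrium is pure. In market entry games at integer capacity, the model predicts one permanently irregular entrant, a prediction that a long experiment could test. The results identify the null sets of the limit distribution but not its density, and they do not cover forgetting or nonpositive payoffs.

## Appendix

Until the last proof, $c$ and $C$ denote positive constants that may change from line to line. We write $E_n$ for expectation given play before round $n$, and $t_n=\sum_{k\le n}1/k$.

Let $R(\alpha)$ be the vector of reinforcements at $\alpha$, and put $p_n=q_n/n$. We identify $p$ with $(x,s)$ through $p_a=s_ix_a$. Let $F$ be the vector field (4), which extends smoothly across the faces. For any $C^2$ map $G$,

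$$G(p_{n+1})=G(p_n)+\frac{DG(p_n)\,(F(p_n)+\xi_{n+1})}{n+1}+O(n^{-2}), \tag{5}$$

where $\xi_{n+1}=R(\alpha_n)-E_nR(\alpha_n)$ is bounded.

Four results are quoted.

**(L)** (Łojasiewicz, 1963.) Let $\Psi$ be analytic on a compact analytic Riemannian manifold, and let $\Psi_0$ be one of its values. There are $\ell\in[1/2,1)$ and $C$ such that $|\Psi-\Psi_0|^\ell\le C|\nabla\Psi|$ wherever $|\Psi-\Psi_0|$ is small.

**(CM)** (Shilnikov et al., 1998, Chapter 5.) A rest point of a smooth vector field has locally invariant $C^k$ center and center-stable manifolds, for every finite $k$. If no eigenvalue has positive real part, projection along the strong stable foliation is a $C^{k-1}$ retraction of a neighborhood onto the center manifold, and it maps solutions to solutions.

**(H)** (Rosenlicht, 1983.) A Hardy field is a field of germs of real functions at $t=\infty$ that is closed under differentiation. It remains one after adjoining $t$ and taking the real closure. Each element has a limit in $[-\infty,\infty]$. Consequently $\log|u|/\log t$ has such a limit for each nonzero element $u$, and a bounded element satisfies $u^{(j)}=O(t^{-j})$ for all $j$.

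**(NO)** Let $\Omega$ and $H$ be real analytic near a point $o\in\mathbb R^k$, and let a solution of $\dot u=\nabla\Omega(u)$ converge to $o$. Then $H(u(t))$ is either zero for all large $t$ or nonzero for all large $t$.

Statement (NO) is the non-oscillation conjecture of Moussu and Kurdyka. It is proved in the preprint arXiv:2612.21513 (see also arXiv:2612.33902) and is taken as given here. It extends to analytic Riemannian metrics: embed a neighborhood analytically and isometrically by the Janet–Cartan theorem, and extend $\Omega$ and $H$ to be constant along normals. It enters only through Lemma 5, which is not used for pairwise interactions.

**Proof of Proposition 1:** The proof combines the square-root coordinates of Akin (1979) with the Łojasiewicz method, which Tadić (2015) and Benaïm (2016) apply to stochastic gradients.

Payoffs are positive and bounded, so $cn\le Q_{i,n}\le Cn$. Let $\underline\pi$ be the smallest payoff. Since $q_{a,n}\ge q_{a,1}$, there is $\kappa\in(0,1)$ with

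$$E_n\frac1{q_{a,n+1}}\le\frac1{q_{a,n}}\left(1-\frac{\underline\pi\,q_{a,n}}{Q_{i,n}(q_{a,n}+\underline\pi)}\right)\le\frac{1-\kappa/n}{q_{a,n}}.$$

Hence $E[1/q_{a,n}]\le Cn^{-\kappa}$. Write

$$\log q_{a,n+1}-\log q_{a,n}=\frac{\pi_i(a,x_n)}{Q_{i,n}}+\epsilon_{a,n+1}. \tag{6}$$

The conditional mean and variance of $\epsilon_{a,n+1}$ are both $O(x_{a,n}/q_{a,n}^2)=O(1/(nq_{a,n}))$. With $\beta=\kappa/3$, the series $\sum n^\beta\epsilon_{a,n+1}$ therefore converges almost surely. By summation by parts, $\sum_{k\ge n}\epsilon_{a,k+1}=O(n^{-\beta})$.

Fix such a sample path. Add this tail sum to $\log q_{a,n}$, which removes the error from (6). Interpolate the corrected logarithms linearly between the times $t_n$, and let $\tilde x(t)$ be the resulting choice probabilities. Then $\tilde x(t)=x_n+O(n^{-\beta})$ on $[t_n,t_{n+1}]$, and

$$\dot{\tilde x}_a=m_i(t)\,\tilde x_a\big(g_a(\tilde x)+O(e^{-\beta t})\big),\qquad c\le m_i(t)\le C.$$

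Put $D(x)^2=\sum_ax_ag_a(x)^2$. For $K$ large,

$$\frac d{dt}\big(\Phi(\tilde x)-Ke^{-2\beta t}\big)\ge c\,(D+e^{-\beta t})^2,\qquad \Big|\frac d{dt}\sqrt{\tilde x}\Big|\le C(D+e^{-\beta t}).$$

So $\Phi(\tilde x)-Ke^{-2\beta t}$ increases to a limit. Let $\Delta(t)>0$ be its distance from that limit.

As a function of $\sqrt x$, the potential is a polynomial on a product of spheres, and its gradient has norm $2D$. By (L), $\Delta^\ell\le C(D+e^{-\beta t})$ for large $t$. Thus $-\frac d{dt}\Delta^{1-\ell}\ge c\,|\frac d{dt}\sqrt{\tilde x}|$. The curve $\sqrt{\tilde x}$ has finite length, so $x_n$ converges to some $x^*$.

The martingale law of large numbers gives $s_{i,n}\to\pi_i(x^*)$. Then (6) gives

$$x_{a,n}=n^{\pi_i(a,x^*)/\pi_i(x^*)-1+o(1)}. \tag{7}$$

Since $x_{a,n}\le1$, no action earns more than $\pi_i(x^*)$. ∎

For an equilibrium $\bar x$, let $\bar p=(\bar x,\pi(\bar x))$ be the corresponding rest point. Let $J$ be the derivative there of $\dot x$ with respect to $x$, within the face $X_{S(\bar x)}$. Call $\bar x$ *neutral* if $J=0$. The trace argument in the next lemma is used by Duffy and Hopkins and by Kleinberg, Piliouras and Tardos (2009).

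**Lemma 1** *(a) The eigenvalues of $DF(\bar p)$ are $-1$ for the $s$ variables, $w_ig_a(\bar x)/\bar s_i$ for $a\notin S(\bar x)$, and those of $J$. If $J\neq0$, it has a positive eigenvalue.*

*(b) For any block $B\supset S(\bar x)$, the vectors $Dx(\bar p)(R(\alpha)-\bar p)$, $\alpha\in B$, span the tangent space of $X_B$.*

**Proof:** At $\bar p$, the derivative of $\dot x$ in $s$ is zero. For $a\notin S(\bar x)$, the linearization of $\dot x_a$ involves only $x_a$. So the Jacobian is block triangular with the stated blocks.

The matrix $J$ is a positive definite block-diagonal matrix times the Hessian of $\Phi$ on $X_{S(\bar x)}$. It is therefore diagonalizable with real eigenvalues. The Hessian has zero diagonal blocks by multilinearity, so $J$ has trace zero. This proves (a).

Represent a linear functional on the tangent space by numbers $\lambda_a$ with $\sum_{a\in B_i}\bar x_a\lambda_a=0$ for each $i$. If it annihilates the vectors in (b), then $\sum_i\pi_i(\alpha)\lambda_{\alpha_i}/\bar s_i=0$ for all $\alpha\in B$. Choose each $\alpha_i$ to maximize $\lambda$ on $B_i$. Every term is then nonnegative, so every maximum is zero. Likewise every minimum is zero, and $\lambda=0$. ∎

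The next lemma is of the type proved by Pemantle (1990) and Brandière and Duflo (1996). We give a direct proof because the equilibria may lie on the boundary and need not be isolated.

**Lemma 2** *Almost surely, $x^*$ is neutral.*

**Proof:** Let $\bar x$ be an equilibrium that is not neutral. Near $\bar p$, write the center-stable manifold as $\{U=0\}$, where $DU(\bar p)$ is the projection on the unstable subspace. Invariance gives $DU\cdot F=M(p)U$ with $M$ continuous. For a suitable inner product and a small neighborhood $\mathcal U$, we have $\langle u,M(p)u\rangle\ge\lambda|u|^2$ with $\lambda>0$. In particular $U$ vanishes at every rest point in $\mathcal U$.

By Lemma 1(b) with $B=S(\bar x)$, some vector $R(\alpha)-\bar p$ with $\alpha\in S(\bar x)$ has a nonzero unstable component. After shrinking $\mathcal U$, the noise $\eta=DU(p_n)\xi_{n+1}$ therefore satisfies $c_0\le E_n|\eta|^2\le C_0$ when $p_n\in\mathcal U$. By (5), $Z_n=\sqrt n\,U(p_n)$ obeys

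$$Z_{n+1}-Z_n=\frac{(M+\frac12)Z_n}n+\frac\eta{\sqrt n}+O(n^{-3/2}).$$

Let $\chi=\chi_1+\chi_2$, where $\chi_1=(1+|Z|^2)^{-\nu}$ and $\chi_2=e^{-b|Z|^2}$, with $0<\nu<1$ and $b=1/(2C_0)$. The increments of $Z_n$ are $O(n^{-1/2})$, and both $(1+|Z|^2)|D^2\chi|$ and $|D^3\chi|$ are $O(\chi)$. Taylor's formula gives

$$E_n\chi(Z_{n+1})=\big(1+O(n^{-3/2})\big)\chi(Z_n)+\frac{\mathcal L\chi}{n},\qquad \mathcal L\chi=\nabla\chi\cdot(M+\tfrac12)Z+\tfrac12E_nD^2\chi[\eta,\eta].$$

Differentiation shows, with $C$ independent of $\nu$, that

$$(\mathcal L+\nu)\chi_1\le\nu\chi_1\frac{C-2\lambda|Z|^2}{1+|Z|^2},\qquad(\mathcal L+\nu)\chi_2\le(\nu-bc_0)\chi_2.$$

Outside a ball independent of $\nu$, the first bound is at most $-\nu\lambda\chi_1$. Inside that ball it is $O(\nu)$, so the second dominates when $\nu$ is small. Hence $(\mathcal L+\nu)\chi\le-c\chi$.

It follows that $n^\nu\chi(Z_n)$, started at any large time and stopped on leaving $\mathcal U$, is a nonnegative supermartingale. It is almost surely bounded, and it exceeds $(1/n+|U(p_n)|^2)^{-\nu}$. Thus $p_n$ almost surely does not converge to a rest point in $\mathcal U$. Countably many such neighborhoods cover the equilibria that are not neutral. ∎

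The next two lemmas show that the process follows a deterministic orbit whose distribution has a density. Shadowing by an orbit is classical (Benaïm, 1999, Section 8). The method of obtaining a density from Gaussian approximations follows Fournier and Printems (2010) and Debussche and Romito (2014).

**Lemma 3** *Let $0<\delta\le1/10$ and $\varepsilon=\delta/16$. Let $f$ be a $C^2$ vector field on $\mathbb R^d$ with flow $\psi$, with $f$ and $D^2f$ bounded and $\|Df\|\le\varepsilon$. Let $\Gamma_n(\cdot)\ge n^{-\varepsilon}I$ be uniformly bounded and uniformly Lipschitz symmetric matrix functions. Suppose that an adapted process satisfies*

$$X_{n+1}=X_n+\frac{f(X_n)+\eta_{n+1}}{n+1}+O(n^{-2}),\qquad E_n\eta_{n+1}=0,\qquad E_n\eta_{n+1}\eta_{n+1}^{\top}=\Gamma_n(X_n)+O(n^{-\delta}),$$

*with $\eta$ bounded and all constants deterministic. Then $\Theta=\lim\psi_{-t_n}(X_n)$ exists and has a density, and $X_n-\psi_{t_n}(\Theta)=O(n^{-1/3})$ almost surely.*

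*If $f=0$, the conditional law of $\Theta$ at time $n$ is within $Cn^{-\delta/8}$, in total variation, of the Gaussian with mean $X_n$ and covariance $\sum_{k\ge n}\Gamma_k(X_n)/(k+1)^2$.*

**Proof:** We have $\|D\psi_{\pm t}\|\le e^{\varepsilon t}$ and $\|D^2\psi_{\pm t}\|\le Ce^{2\varepsilon t}$. So $\Theta_n=\psi_{-t_n}(X_n)$ satisfies

$$\Theta_{n+1}-\Theta_n=\frac{L_n(\Theta_n)\eta_{n+1}}{n+1}+O(n^{-2+2\varepsilon}),\qquad L_n=(D\psi_{t_{n+1}})^{-1}.$$

The series $\sum n^{2/5}(\Theta_{n+1}-\Theta_n)$ converges almost surely. This gives the limit $\Theta$, the bound $\Theta-\Theta_n=O(n^{-2/5})$, and hence the estimate for $X_n$. Also $E_n|\Theta_k-\Theta_n|\le Cn^{-1/2+\varepsilon}$ for $k\ge n$.

The matrix $\hat\Gamma_k=L_k(\Gamma_k\circ\psi_{t_k})L_k^\top$ is at least $ck^{-3\varepsilon}I$ and has Lipschitz constant $O(k^{4\varepsilon})$. For $k\ge n$, the conditional covariance of $L_k(\Theta_k)\eta_{k+1}$ therefore differs from $\hat\Gamma_k(\Theta_n)$ by at most $Ck^{4\varepsilon}n^{-\delta}$ in $E_n$-mean.

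Let $\nu_n$ be the conditional law of $\Theta$ at time $n$. Let $G_n$ be the Gaussian law with mean $\Theta_n$ and covariance $\sum_{k\ge n}\hat\Gamma_k(\Theta_n)/(k+1)^2\ge cn^{-1-3\varepsilon}I$. Let $K_\rho$ be the centered Gaussian kernel with covariance $\rho^2I$.

Smoothing a function bounded by one with $K_\rho$ gives $j$th derivatives of size $O(\rho^{-j})$. Replace the increments of $\Theta$ one at a time by the corresponding independent Gaussians, and expand to third order. This is Lindeberg's argument, and it gives, in total variation,

$$\|(\nu_n-G_n)*K_\rho\|\le Cn^{4\varepsilon}\big(\rho^{-1}n^{-1}+\rho^{-2}n^{-1-\delta}+\rho^{-3}n^{-2}\big).$$

Moreover $\|G_n*K_\rho-G_n\|\le C\rho\,n^{(1+3\varepsilon)/2}$. With $\rho_n=n^{-1/2-\delta/4}$, we obtain $\|\nu_n*K_\rho-G_n\|\le Cn^{-\delta/8}$ for both $\rho=\rho_n$ and $\rho=\rho_{2n}$.

Since $\nu_m=E_m\nu_n$ for $m\le n$, it follows that

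$$\|\nu_m*K_{\rho_n}-\nu_m*K_{\rho_{2n}}\|\le Cn^{-\delta/8}.$$

These bounds are summable over $n=2^jm$. The smoothed laws thus converge in total variation, necessarily to $\nu_m$. So $\nu_m$ has a density and $\|\nu_m-G_m\|\le Cm^{-\delta/8}$. ∎

**Lemma 4** *Let $\bar x$ be a neutral equilibrium and $B=B(\bar x)$. There are $\delta>0$, a neighborhood $\mathcal W$ of $\bar x$ in the affine hull of $X_B$, and a positive $C^3$ function $\sigma$ on $\mathcal W$ whose graph $s=\sigma(x)$ is locally invariant under (4), with the following property.*

*Let $\mathcal N\subset\mathcal W$ be Lebesgue null. Almost surely on the event $\{x^*\in\mathcal W,\ B(x^*)=B\}$, there are an integer $T$ and a solution $x(t)$, $t\ge T$, of*

$$\dot x_a=f_a(x):=w_i\,x_a\,g_a(x)/\sigma_i(x) \tag{8}$$

*that stays in $\mathcal W\cap\operatorname{int}X_B$, has $x(T)\notin\mathcal N$, and satisfies $|x_n-x(t_n)|+|s_n-\sigma(x(t_n))|=O(n^{-\delta})$.*

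**Proof:** Consider the invariant subspace on which $x_a=0$ for $a\notin B$. By Lemma 1, its $x$ directions have eigenvalue zero and its $s$ directions have eigenvalue $-1$. It contains a center manifold $s=\sigma(x)$. The remaining eigenvalues are negative, so this is a center manifold of the full system.

By (CM) there are $C^3$ coordinates $(X,V)$ near $\bar p$ in which the center manifold is $\{V=0\}$, $X=x$ on it, and

$$\dot X=f(X),\qquad\dot V=M(p)V,$$

with $M(\bar p)$ stable. Choose a norm, a neighborhood $\mathcal U$ of $\bar p$, and $\delta\le1/10$ so that $\|I+M/(n+1)\|\le1-3\delta/(n+1)$ on $\mathcal U$ for large $n$.

*The stable coordinates.* While $p_n\in\mathcal U$, (5) gives $V_{n+1}=(I+M/(n+1))V_n+e_{n+1}$. Set $e_{n+1}=0$ at other times, and let $\rho_n=\sum_{k\ge n}e_{k+1}$. By Azuma's inequality, $|\rho_n|\le n^{-1/3}$ for all $n\ge m$, with conditional probability at time $m$ tending uniformly to one. On that event, iterating the recursion for $V_n+\rho_n$ gives

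$$|V_n|\le C\big(|V_m|(m/n)^{3\delta}+n^{-3\delta}\big) \tag{9}$$

for as long as the process stays in $\mathcal U$ from time $m$.

*The noise.* The conditional covariance of $DX(p_n)\xi_{n+1}$ is a Lipschitz function of $p_n$. It equals $\Gamma(X_n)+O(|V_n|)$, where $\Gamma$ is that function on $\{V=0\}$.

The derivative $DX(\bar p)$ annihilates the stable subspace, so it agrees with $Dx(\bar p)$ on the invariant subspace above. By Lemma 1(b), with $\mathcal U$ small, the covariance is at least $c(\min_{a\in B}x_{a,n})^NI$. On the event in the lemma this is $n^{-o(1)}I$, by (7).

*Application of Lemma 3.* Since $Df(\bar x)$ is nilpotent, some Euclidean norm has $\|Df(\bar x)\|\le\varepsilon/2$. Choose $\mathcal W$ so small that $(x,\pi(x))\in\mathcal U$ for $x\in\mathcal W$, and that $f$ extends from $\mathcal W$ to a field as in Lemma 3. Extend $\Gamma$ to a bounded Lipschitz function. Define $\Gamma_n$ by raising each eigenvalue of $\Gamma$ to at least $n^{-\varepsilon}$. This is a projection onto a convex set of matrices, so the $\Gamma_n$ are uniformly Lipschitz.

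For each large $m$, let $\tau_m$ be the first $n\ge m$ at which one of the following fails:

$$p_n\in\mathcal U,\qquad X_n\in\mathcal W,\qquad|V_n|\le n^{-\delta},\qquad\Gamma(X_n)=\Gamma_n(X_n).$$

Let $X^{(m)}$ follow $X_n$ from $m$ to $\tau_m$, starting from $\bar x$ if $\tau_m=m$. Afterwards, continue the recursion of Lemma 3 with noise equal to $\Gamma_n^{1/2}$ times a vector of independent signs. Lemma 3 applies to $X^{(m)}$ and yields a variable $\Theta^{(m)}$. Almost surely, $\psi_T(\Theta^{(m)})\notin\mathcal N$ for all integers $m$ and $T$.

On the event in the lemma, (9) and the covariance bound give $\tau_m=\infty$ for some $m$. Then $x(t)=\psi_t(\Theta^{(m)})$ satisfies the required estimate. Since $x_{a,n}=n^{-o(1)}$ for $a\in B$, it eventually lies in $\mathcal W\cap\operatorname{int}X_B$. ∎

The remaining lemmas are deterministic. Consider orbits in $\operatorname{int}X_B$ whose limit has support $S$, and fix actions $b_i\in S_i$. For the other $d=\dim X_B$ actions of $B$, put

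$$z_a=\sqrt{x_a/x_{b_i}},\qquad\theta_a=\log z_a,\qquad h_a(x)=\Phi(a,x)-\Phi(b_i,x).$$

Let $\Psi(z)=\Phi(x)$. The first equation of (4) becomes

$$\dot\theta_a=\frac{w_i}{2s_i}h_a(x),\qquad\text{equivalently}\qquad\dot z=P(z,s)\nabla\Psi(z). \tag{10}$$

Here $P$ is positive definite and block diagonal, with blocks $\frac{w_i}{4s_i}(1+|z_i|^2)(I+z_iz_i^\top)$.

**Lemma 5** *Let a solution of (4) with $x(t)\in\operatorname{int}X_B$ converge to the rest point of a neutral equilibrium with support $S$ and best-reply block $B$. Then all semialgebraic functions of $(z(t),s(t))$ belong to one Hardy field.*

**Proof:** We show that near the limit the whole system, including $s$, is an analytic gradient flow. Write $G=\nabla\Psi$, $H=D^2\Psi$ and $P_0(z)=P(z,\pi(z))$. At the limit $G=0$. Also $H=0$ there, since $J=0$, every $h_a$ vanishes, and $\Psi$ is even in each $z_a$. Replace $s$ by the analytic coordinate

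$$\rho=s-\pi(z)+K(z)G,\qquad K=D\pi\,P_0\,(I+HP_0)^{-1}.$$

Let $\mathcal I$ be the ideal of analytic germs generated by the components of $G$ and $\rho$. It contains those of $s-\pi(z)$. Modulo $\mathcal I^2$,

$$\dot z\equiv P_0G,\qquad\dot\rho\equiv-\rho+(K-D\pi\,P_0+KHP_0)G=-\rho.$$

Put $\Omega=\Psi(z)-|\rho|^2/2$ and $M_0=\operatorname{diag}(P_0,I)$. The $k$th component of the vector field is then

$$(M_0\nabla\Omega)_k+\sum_{j,l}e_{kjl}\,\partial_j\Omega\,\partial_l\Omega,$$

with $e_{kjl}$ analytic and symmetric in $j,l$. Define

$$(M_1)_{kj}=\sum_l(e_{kjl}+e_{jkl}-e_{lkj})\,\partial_l\Omega.$$

This is the Christoffel symmetrization; compare Brooks and Maas (2024). The matrix $M_1$ is symmetric and vanishes at the limit, and the vector field equals $(M_0+M_1)\nabla\Omega$. So it is the gradient of $\Omega$ in the analytic metric $(M_0+M_1)^{-1}$.

By (NO), each polynomial in $(z(t),s(t))$ is eventually zero or eventually nonzero. The vector field is rational in $(z,s)$, so the quotients of these germs form a Hardy field. Its real closure contains the semialgebraic functions. ∎

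Volume preservation by replicator dynamics is a known way to rule out asymptotic stability (Hofbauer and Sigmund, 1998; Flokas et al., 2020). Here we need a null basin, and neighborhoods of boundary points have infinite volume.

**Lemma 6** *In the setting of Lemma 4, suppose that $\Phi$ is not constant on $B$. Let $E$ be the set of points of $\mathcal W\cap\operatorname{int}X_B$ whose orbit under (8) stays in $\mathcal W$ and converges to a neutral equilibrium in $\mathcal W$ with best-reply block $B$. Then $E$ is Lebesgue null.*

**Proof:** Suppose that $E$ has positive measure. Whenever an estimate holds eventually on each orbit, countable additivity gives a compact subset of positive measure on which it holds uniformly. We pass to such subsets finitely many times without changing notation. In particular, we assume that all limits lie in a compact subset of $\mathcal W\cap\operatorname{int}X_S$, for one block $S$. Write $x^\infty$ and $z^\infty$ for the limit of an orbit.

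Volume will mean Lebesgue measure in the logarithmic coordinates. Since $h_a$ does not depend on its owner's strategy, the divergence of (8) in these coordinates is

$$-\sum_a\dot z_a\,\partial_{z_a}\log\sigma_i=O(|\dot z|). \tag{11}$$

The same holds on each subface containing $X_S$. Orbits have finite length in $z$, by the proof of Proposition 1, and we may take their lengths uniformly bounded. Liouville's formula gives

$$\operatorname{vol}(\psi_tE)\ge c\qquad\text{for all }t\ge0. \tag{12}$$

Below, $x^S$ denotes $x$ conditioned on $S$. It is determined by the coordinates $\theta_a$ with $a\in S$.

***Pairwise interactions.*** In the coordinates $x_a$, $a\ne b_i$, the potential is quadratic. Its partial derivatives $h_a$ are affine and vanish at $x^\infty$. We first show that near $x^\infty$,

$$|\Phi(x)-\Phi(x^\infty)|\le CD(x)^{4/3}. \tag{13}$$

(For related estimates in selection dynamics, see Lyubich, Maistrovskii and Ol'khovskii, 1980.)

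Since $x_{b_i}$ is bounded below, $x_ah_a^2\le CD^2$. Let $I=\{a:x_a\le|h_a(x)|\}$, which contains no action of $S$ when $x$ is near $x^\infty$. Then $x_a\le CD^{2/3}$ on $I$, and $|h_a|\le CD^{2/3}$ off $I$.

Consider the affine space where $x_a=0$ on $I$ and $h_a=0$ off $I$. It contains $x^\infty$, and $\Phi$ is constant on it. It also contains a point within $CD^{2/3}$ of $x$. Taylor expansion at $x$ gives

$$\Phi(x)-\Phi(x^\infty)=\sum_{a\in I}x_ah_a+O(D^{4/3}).$$

On $I$ we have $x_a|h_a|\le C\sqrt{x_a}\,D\le CD^{4/3}$. This proves (13).

Along an orbit, $\Delta=\Phi(x^\infty)-\Phi(x)$ satisfies $-\dot\Delta\ge cD^2$, while $|\dot z|\le CD$. By (13), $\Delta=O(t^{-2})$ and $|z-z^\infty|\le C\Delta^{1/4}=O(t^{-1/2})$. In particular $x_a=O(1/t)$ for $a\notin S$.

Let $\theta'$ and $h'$ collect the components with $a\notin S$, and let $\mu(x)$ be the corresponding diagonal matrix of factors $w_i/(2\sigma_i(x))$. Let $L$ be the linear part of $h'$ on $X_S$, and let $k$ be its rank. Then

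$$\dot\theta'=\mu(x^\infty)L\,(x^S(t)-x^\infty)+O(1/t).$$

Integrate, and take $T\le t\le2T$. The vector $\theta'(t)$ lies within $O(\log T)$ of the image under $\mu(x^S(t))L$ of a centered ball of radius $O(\sqrt T)$. Given $x^S(t)$, this confines $\theta'(t)$ to a set of volume $O(T^{k/2}\log^dT)$. Meanwhile $x^S(t)$ is within $O(T^{-1/2})$ of the affine set $\{h'=0\}$, which has codimension $k$. By Fubini's theorem,

$$\operatorname{vol}\Big(\bigcup_{T\le t\le2T}\psi_tE\Big)=O(\log^dT).$$

Because $\Phi$ is not constant on $B$, rest points form a null set, and $\Phi$ increases strictly on all other orbits. We may therefore assume $\Phi<\Phi_0\le\Phi\circ\psi_1$ on $E$ for some number $\Phi_0$. The sets $\psi_jE$ for integer $j$ are then disjoint. By (12) the union has volume at least $cT$, a contradiction.

***General games.*** By Lemma 5 and (H), each $\dot\theta_a$ eventually has constant sign and, unless it is zero, a growth exponent. Also $\theta_a$ is bounded above. So either $\theta_a\le-t^\gamma$ eventually for some $\gamma>0$, or $|\theta_a|\le t^{o(1)}$. Call $a$ *dormant* in the first case. We may assume that the dormant set and $\gamma$ are common to all orbits.

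Let $\zeta$ collect the nondormant coordinates of $z$. Let $\varphi$, $\hat P$ and $\hat\Psi$ be the field (8), the matrix $P$ and the potential on the face where the dormant coordinates vanish, written in the coordinates $\zeta$. Then

$$\dot\zeta=\varphi(\zeta)+O(e^{-t^\gamma}). \tag{14}$$

Let $Y_T$ be the set of values of $\log\zeta(T)$ on orbits from $E$. Since $|\theta(T)|\le CT$, (12) implies

$$\operatorname{vol}(Y_T)\ge cT^{-d}. \tag{15}$$

We consider three cases. They are exhaustive by (H), and we may assume that all orbits fall in the same one.

*Case 1: $|\dot z|$ decays faster than every power of $t$.* Then $|z(T)-z^\infty|\le T^{-L}$ for any prescribed $L$. Suppose that some $h_a$ is not identically zero on $X_S$. It is a polynomial of degree at most $N$, so the subset of $X_S$ where $|h_a|\le CT^{-L}$ has measure $O(T^{-L/N})$. That subset contains $x^S(T)$. Hence $\operatorname{vol}(\psi_TE)=O(T^{d-L/N})$, which contradicts (12) for $L>Nd$.

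So every $h_a$ vanishes on $X_S$. Furthermore $\dot\theta=O(|z-z^\infty|)$ is integrable, which forces $S=B$. Then $\Phi$ is constant on $B$, contrary to hypothesis.

In the other two cases $|\dot z|\ge t^{-L}$ for some $L>0$, and so $\zeta$ has at least one coordinate. Along an orbit, define

$$W(t)=\hat P(\zeta(t),s(t))^{1/2},\qquad A(t)=W(t)\,D^2\hat\Psi(\zeta(t))\,W(t).$$

Let $\lambda(t)$ be the largest eigenvalue of the symmetric matrix $A(t)$. Let $e(t)$ be a unit eigenvector for it, chosen as a semialgebraic function of $(z,s)$. By Lemma 5 and (H), $\dot W$, $\dot e$ and $\dot z$ are $O(1/t)$. Therefore $\nabla\hat\Psi=O(1/t)$ and $D\varphi=W^2D^2\hat\Psi+O(1/t)$ along the orbit.

Now let $\zeta_1$ and $\zeta_2$ both satisfy (14) and stay within $O(1/t)$ of $\zeta(t)$. The mean value theorem shows that $u=W^{-1}(\zeta_1-\zeta_2)$ obeys

$$\dot u=A(t)u+O\big(|u|/t+e^{-t^\gamma}\big). \tag{16}$$

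*Case 2: $\lambda(t)\ge t^{-1+2\kappa}$ eventually, for some $\kappa\in(0,1/2)$.* Consider the window $[T,T+T^{1-\kappa}]$ and fix an integer $j>1/\kappa$. By (H), each $\zeta$ is within $O(1/T)$ on this window of its Taylor polynomial of degree $j-1$. In the variable $(t-T)/T^{1-\kappa}$, that polynomial has bounded coefficients. Rounding them to multiples of $1/T$ divides $E$ into $T^{O(1)}$ classes. Within a class, the curves $\zeta$ stay within $O(1/T)$ of one another throughout the window.

Fix a class, and use one member to define $W$, $A$ and $e$. Let $0<\gamma'<\min(\gamma,\kappa)$. Suppose that for two members, $u(T)$ is a positive multiple of $e(T)$ with $|u(T)|\ge\exp(-T^{\gamma'})$. While $|u|\ge|u(T)|/2$, equation (16) gives

$$\frac d{dt}(e\cdot u)\ge\lambda\,e\cdot u-\frac Ct|u|,\qquad\frac d{dt}|u|\le\Big(\lambda+\frac Ct\Big)|u|.$$

The ratio $e\cdot u/|u|$ starts at one and has derivative at least $-2C/t$ while positive. So it stays above $1/2$ on the window, and $e\cdot u$ grows at rate at least $\lambda/2$. The condition on $|u|$ therefore persists. At the end of the window, $|u|\ge\exp(cT^\kappa-T^{\gamma'})$, which is impossible for large $T$.

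Thus the values of $\zeta(T)$ in a class meet each line parallel to $W(T)e(T)$ in a set of diameter $O(\exp(-T^{\gamma'}))$. Their Lebesgue measure is at most of that order. Nondormant coordinates satisfy $\zeta_a(T)\ge\exp(-T^{\gamma'/2})$. Passing to logarithms and summing over classes gives

$$\operatorname{vol}(Y_T)\le T^{O(1)}\exp\big(dT^{\gamma'/2}-T^{\gamma'}\big),$$

which contradicts (15).

*Case 3: $\lambda(t)\le t^{-1+\eta}$ eventually, for every $\eta>0$.* Put $K=d+2L+1$, and choose $\eta$ with $K\eta<\min(\gamma,1/d)$. We may assume that $\lambda\le t^{-1+\eta}$ and $|\log\zeta_a|\le t^\eta$ hold uniformly for large $t$.

Let $\hat\zeta$ solve $\dot{\hat\zeta}=\varphi(\hat\zeta)$ with $\hat\zeta(T)=\zeta(T)$. By (16) and Gronwall's inequality, for $T\le t\le T^K$,

$$|\hat\zeta(t)-\zeta(t)|\le CT^K\exp(CT^{K\eta}-T^\gamma)\le\exp(-T^\gamma/2).$$

This bound also keeps (16) valid throughout the interval. It has three further consequences:

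- The curve $\log\hat\zeta$ stays in a fixed cube of side $O(T^{K\eta})$.
- The length of $\hat\zeta$ is bounded. By (11), the face flow changes volume along these curves by at most a bounded factor.
- The potential $\hat\Psi$, which never decreases along $\hat\zeta$, rises by at least $c_1T^{-2L}$ in the first unit of time.

By (15), some subset $Y'\subset Y_T$ of volume at least $cT^{-d-2L}$ has its potential values in an interval shorter than $c_1T^{-2L}$. Its images under the face flow after $0,1,\dots,\lfloor T^K-T\rfloor$ units of time are disjoint. Together they have volume at least $cT^{K-d-2L}=cT$. But they lie in a cube of volume $O(T^{K\eta d})=o(T)$, a contradiction. ∎

**Proof of Proposition 2:** By Lemma 2, $x^*$ is almost surely neutral. For each block $B$, cover the neutral equilibria with best-reply block $B$ by countably many neighborhoods from Lemma 4.

If $\Phi$ is not constant on $B$, apply Lemma 4 with $\mathcal N$ equal to the null set of Lemma 6. The shadowing orbit converges to $x^*$, so it would have to start in $\mathcal N$. Hence $\Pr\{B(x^*)=B\}=0$.

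If $\Phi$ is constant on $B$, then $f=0$, and the shadowing orbit is the constant $x^*$. Lemma 4 then says that, almost surely on $\{B(x^*)=B\}$, the limit is interior to $X_B$ and avoids any given null set. So $x^*$ is a plateau equilibrium, and $\Lambda(E)=0$ implies $\Pr\{x^*\in E\}=0$.

Conversely, let $\Lambda(E)>0$. We may suppose that $E$ consists of plateau equilibria with one support $B$. Let $\bar x\in E$ be a Lebesgue density point of $E$ in $X_B$, or the only point of $E$ if $B$ is a single profile. It is neutral, so we can use the construction of Lemma 4, with $f=0$.

For large $m$, choose a history of $m-1$ rounds in which each profile $\alpha$ occurs $m\prod_i\bar x_{\alpha_i}+O(1)$ times. This history has positive probability and gives $p_m=\bar p+O(1/m)$. Condition on it.

By Doob's inequality, $X^{(m)}$ stays within $m^{-1/3}$ of $\bar x$ forever, with probability tending to one. By (9), also with probability tending to one, $|V_n|\le Cn^{-3\delta}$ up to time $\tau_m$. Since $\Gamma(\bar x)$ is positive definite, the probability that $\tau_m=\infty$ tends to one. On that event $x^*=\Theta^{(m)}$.

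By Lemma 3, the law of $\Theta^{(m)}$ is within $o(1)$ of a Gaussian with mean $\bar x+O(1/m)$ and covariance $(\Gamma(\bar x)+o(1))/m$. As $\bar x$ is a density point, this Gaussian gives $E$ probability tending to one. Thus $\Pr\{x^*\in E\}>0$. ∎

**Proof of Proposition 3:** The preceding proof shows that the shadowing orbit is constant. Hence $x_n=x^*+O(n^{-\delta})$ and $Q_{i,n}/n=\pi_i(x^*)+O(n^{-\delta})$ for some random $\delta>0$. The errors in (6) have a convergent sum, so

$$\log q_{a,n}-\frac{\pi_i(a,x^*)}{\pi_i(x^*)}\log n$$

converges. Dividing $q_{a,n}$ by $Q_{i,n}$ gives the stated limit. The exponent is positive for unused actions because $x^*$ is quasi-strict. ∎

**Proof of Proposition 4:** Section 2.2 lists the plateau equilibria. In case (a), $\Lambda$ is counting measure on the pure equilibria. In case (b), it is Lebesgue measure on the open segments $0<y<1$, one for each assignment of roles. Both claims follow from Proposition 2. ∎
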